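# Sharp Risk Bounds for Rearranged Distributional Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributional regression estimates fitted one threshold at a time are commonly turned into distribution functions by sorting. Sorting cannot increase the continuous ranked probability score (CRPS). We show that it can destroy guarantees on the worst-case mean squared error (MSE) over thresholds, and we determine by how much. Under a convex constraint with critical radius $\eta$, the worst-case MSE is $O(\eta^2/n)$ before sorting. After sorting it can be of order $\eta^3/\sqrt n$, and up to logarithms it is never larger. In particular, sorting can make an estimator with rate $n^{-2/3}$ inconsistent. For trend filtering of order $r\ge3$, sorting changes the rate from $n^{-2r/(2r+1)}$ to exactly $n^{-4r(r-1)/(4r^2-1)}$, and it also loses a power of $n$ for $r=2$. Finally, isotonic projection on the rank scale loses at most a factor $1+\log n$. Up to an additive constant, this is the best guarantee that any curve-by-curve correction can offer.

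## 1 Introduction

A simple way to estimate a conditional distribution is to solve a binary regression problem at each threshold (Foresi and Peracchi, 1995). Suppose that $y_1,\dots,y_n$ are independent with distribution functions $F_1^*,\dots,F_n^*$, and that $F^*(t)=(F_1^*(t),\dots,F_n^*(t))^\top$ lies in a convex set $K$ for every $t$. Madrid Padilla, Madrid Padilla and Chatterjee (2025), henceforth MMC, estimate $F^*(t)$ by the projection $\widehat F(t)$ of the indicators $1_{\{y_i\le t\}}$ onto $K$. They prove that $\widehat F$ attains the rates of mean regression in two senses: integrated over $t$, which is the CRPS, and uniformly over $t$, which is the worst-case MSE.

The curves $\widehat F_i$ need not be monotone, so MMC also study their increasing rearrangements $\widetilde F_i$. Their Corollaries 1 and 3 transfer the CRPS bounds to $\widetilde F$. Their uniform bounds are stated only for $\widehat F$.

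One would expect the uniform bounds to transfer too, since rearrangement improves every curve in every $L^p$ norm (Chernozhukov et al., 2009). We show that they do not. Before sorting, different units may have their largest errors at different thresholds. Sorting can move all these errors to the same threshold.

### 1.1 Summary of Results

**A Lower Bound for Convex Constraints:** For every critical radius $\eta$ between $C\sqrt{\log n}$ and $n^{1/6}$, we construct a well-specified convex model in which sorting raises the worst-case MSE from $O(\eta^2/n)$ to at least $c\eta^3/\sqrt n$.

**A Matching Upper Bound:** For every convex constraint, the sorted estimator has worst-case MSE $O(\eta^3\log^6n/\sqrt n)$.

**Exact Rates for Trend Filtering:** The loss occurs for the sorted trend filtering estimator of MMC at every order $r\ge2$, with bounded densities and at a fixed threshold. For $r\ge3$ we find the rate up to constants.

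**The Best Curve-by-Curve Correction:** On $N$ thresholds, sorting can multiply the worst-case MSE by $N$. Isotonic projection multiplies it by at most $\log N+1$, and no correction applied separately to each curve can guarantee less than $\log N-2$.

### 1.2 Other Related Work

Chernozhukov et al. (2009, 2010) developed rearrangement as a remedy for non-monotone estimates. They note that isotonic projection has the same $L^p$ improvement property and that neither method dominates the other. Fakoor et al. (2023) compare the two for quantile regression, and Westling et al. (2020) study isotonic corrections asymptotically. Wied (2022) applies both to distribution regression and finds similar errors in simulations. The estimator in our Corollary 1 is essentially his isotonic correction. Dette et al. (2026) study the rearrangement of an estimate of a flat curve. These works do not address a loss that averages over units before maximizing over thresholds.

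Ren et al. (2026) extend MMC to general responses. Their uniform bounds again concern the uncorrected estimator, while their monotone estimator has a bound averaged over events. For the isotonic cone, $\widehat F$ is already monotone and needs no correction (Mösching and Dümbgen, 2020). We know of no earlier result showing that sorting slows a rate of convergence.

Our upper bound uses two classical devices: the Rademacher–Menshov dyadic argument, and the log-determinant potential familiar from linear bandits (Abbasi-Yadkori et al., 2011). The logarithm in Theorem 4 is related to the failure at $p=\infty$ of the vector-valued maximal inequality of Fefferman and Stein (1971).

## 2 Notation

We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the usual norms, $\mathbf 1$ for the vector of ones, and $\mathbf 1_i$ for the $i$th basis vector. Scalar functions act on vectors coordinatewise, and $a\wedge b=\min\{a,b\}$. Both cardinality and Lebesgue measure are denoted by $|\cdot|$. The matrix of $r$th differences is $D^{(r)}$, and $\mathrm{TV}^{(r)}(\theta)=n^{r-1}\|D^{(r)}\theta\|_1$. The vector $g$ is standard Gaussian. Positive constants $c,C$ may change from line to line. The worst-case MSE of an estimator $G$ is
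$$\mathrm{WMSE}(G)=\sup_{t}\frac1n\|G(t)-F^*(t)\|^2 .$$

### 2.1 Outline

Section 3.1 defines the estimators. Section 3.2 treats general convex constraints and then trend filtering. Section 3.3 considers arbitrary corrections, and Section 4 lists what remains open. Proofs are in the Appendix.

## 3 Theory

### 3.1 The Projection and Its Rearrangement

Throughout, $n\ge2$, the $y_i$ take values in $[0,1]$, and each $F_i^*$ is continuous. The set $K\subset\mathbb R^n$ is closed and convex and contains $F^*(t)$ for all $t$. In particular, it contains $0$ and $\mathbf 1$. Let
$$w(t)=(1_{\{y_i\le t\}})_{i=1}^n,\qquad \widehat F(t)=\operatorname*{arg\,min}_{\theta\in K}\|w(t)-\theta\|^2 .$$
The noise is $\epsilon(t)=w(t)-F^*(t)$ and the error is $e(t)=\widehat F(t)-F^*(t)$. We call $\eta\ge1$ a *critical radius* of $K$ if
$$\mathbb E\sup_{\theta\in K-K,\ \|\theta\|\le\eta}g^\top\theta\le\eta^2 .\tag{1}$$
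The next lemma is a routine variant of Theorem 2 of MMC.

**Lemma 1.** *Let $Z=\sup_t\sup_{\theta\in K-K}\{\epsilon(t)^\top\theta-\|\theta\|^2/2\}$. Then $\sup_t\|e(t)\|^2\le2Z$, and (1) implies $\mathbb EZ\le C\eta^2$. Hence $\mathbb E\,\mathrm{WMSE}(\widehat F)\le C\eta^2/n$.*

Let $\overline F_i$ be $\widehat F_i$ clipped to $[0,1]$. The sorted estimator is
$$\widetilde F_i(t)=\inf\big\{z:\ |\{s\in[0,1]:\overline F_i(s)\le z\}|>t\big\},\qquad 0\le t<1,$$
extended by $0$ to the left and $1$ to the right. This is the estimator in Corollary 1 of MMC, truncated at $1$. Truncation only reduces errors, so our lower bounds apply to their version too.

We use two properties of sorting. By definition, for $z\in[0,1]$,
$$|\{s\in[0,1]:\widehat F_i(s)\ge z\}|\ge1-t\quad\Longrightarrow\quad\widetilde F_i(t)\ge z.\tag{2}$$
By Proposition 1 of Chernozhukov et al. (2009),
$$\sup_t|\widetilde F_i(t)-F_i^*(t)|\le\sup_t|e_i(t)|.\tag{3}$$

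### 3.2 Risk Bounds for the Convex Case

**Theorem 1.** *There are universal constants $c,C_0>0$ such that the following holds for all large $n$. If $C_0\sqrt{\log n}\le\eta\le n^{1/6}$, then there exist a set $K$ with critical radius $\eta$, distributions $F^*$ as in Section 3.1, and a threshold $t_0$ for which*
$$\mathbb P\left(\frac1n\|\widetilde F(t_0)-F^*(t_0)\|^2\ge\frac{c\,\eta^3}{\sqrt n}\right)\ge1-\exp(-c\sqrt n).$$

At one end of the range, sorting turns the rate $\log n/n$ into a rate slower than $n^{-1/2}$. At the other end, it turns the rate $n^{-2/3}$ into inconsistency. The next result shows that these examples are essentially the worst possible.

**Theorem 2.** *There is a universal constant $C$ such that, for every $K$ with critical radius $\eta$ and every $F^*$ as in Section 3.1,*
$$\mathbb E\,\mathrm{WMSE}(\widetilde F)\le\mathbb E\,\frac1n\sum_{i=1}^n\sup_t\big(\widehat F_i(t)-F_i^*(t)\big)^2\le\frac{C\eta^3\log^6n}{\sqrt n}.$$

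Together, the theorems identify the best general guarantee for the sorted estimator. If Lemma 1 gives the rate $n^{-a}$ with $2/3\le a<1$, then the rate guaranteed after sorting is $n^{1-3a/2}$, up to logarithms.

The proof of Theorem 2 has two parts. First, a monotone path in a convex set of low complexity has small quadratic variation in Hellinger distance along a suitable partition. Second, this variation controls the oscillation of the fitted curves.

#### 3.2.1 Trend Filtering

The constraint in Theorem 1 is built for the purpose, and the densities in that example grow with $n$. Neither feature is needed for a polynomial loss. Take
$$K=\{\theta\in\mathbb R^n:\mathrm{TV}^{(r)}(\theta)\le V\}.\tag{4}$$
For fixed $V$, Corollary 3 of MMC gives the rate $n^{-2r/(2r+1)}$ for the CRPS of both $\widehat F$ and $\widetilde F$, and for $\mathrm{WMSE}(\widehat F)$.

**Theorem 3.** *Fix $r\ge2$ and $V>0$, let $K$ be as in (4), and put $\gamma_r=4r(r-1)/(4r^2-1)$. There are $c,C>0$, depending only on $r$ and $V$, such that the following hold for all large $n$.*

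*(i) For every $F^*$ as in Section 3.1, $\mathbb E\,\mathrm{WMSE}(\widetilde F)\le Cn^{-\gamma_r}$.*

*(ii) For some such $F^*$ with densities bounded by $C$, with probability at least $c$,*
$$\frac1n\big\|\widetilde F(2/3)-F^*(2/3)\big\|^2\ge\begin{cases}c\,n^{-\gamma_r},&r\ge3,\\ c\,n^{-11/15},&r=2.\end{cases}$$

For quadratic trend filtering, sorting thus changes the rate from $n^{-6/7}$ to $n^{-24/35}$. For cubic trend filtering it changes $n^{-8/9}$ to $n^{-16/21}$. Both sorted rates are slower than the rate $n^{-4/5}$ of unsorted linear trend filtering.

For $r\ge3$ the cause is a Gibbs phenomenon. As $t$ increases, a small step in $F^*(t)$ travels across the indices, and the fit overshoots next to it. Each unit meets the overshoot at its own threshold, and sorting moves all the overshoots to $t=2/3$.

### 3.3 Risk Bounds for General Corrections

We now ask whether another correction does better. A *curve-by-curve correction* on $N$ thresholds is any map $T=(T_1,\dots,T_N)$ from $[0,1]^N$ to nondecreasing vectors. Its *inflation factor* $\mathcal I(T)$ is the smallest number such that
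$$\max_k\sum_i\big(T_k(G_{i\cdot})-F_{ik}\big)^2\le\mathcal I(T)\,\max_k\sum_i(G_{ik}-F_{ik})^2$$
for every $q$ and all $G,F\in[0,1]^{q\times N}$ in which the rows of $F$ are nondecreasing. Let $\mathrm{Iso}$ be the Euclidean projection onto nondecreasing vectors.

**Theorem 4.** *Sorting has inflation factor $N$. Moreover,*
$$\log N-2\le\inf_T\mathcal I(T)\le\mathcal I(\mathrm{Iso})\le\log N+1 .$$

The lower bound concerns guarantees valid for arbitrary initial estimates. The upper bound gives a replacement for sorting. Apply $\mathrm{Iso}$ to $(\overline F_i(y_{(k)}))_{k=1}^{n-1}$, where the $y_{(k)}$ are the order statistics. Let $\check F_i$ equal the $k$th resulting value on $[y_{(k)},y_{(k+1)})$, zero below $y_{(1)}$, and one from $y_{(n)}$ on.

**Corollary 1.** *Each $\check F_i$ is a distribution function, and almost surely $\mathrm{WMSE}(\check F)\le(1+\log n)\,\mathrm{WMSE}(\widehat F)$. Hence (1) implies $\mathbb E\,\mathrm{WMSE}(\check F)\le C\eta^2\log n/n$.*

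## 4 Conclusion

The uniform risk bounds of MMC do not extend to their rearranged estimator. The correct general order is $\eta^3/\sqrt n$ up to logarithms, and the correct rate for trend filtering of order $r\ge3$ is $n^{-\gamma_r}$. Pooling adjacent violators on the rank scale yields valid distribution functions and avoids the polynomial loss.

We have not determined the power of the logarithm in Theorem 2. For $r=2$ our bounds place the rate between $n^{-11/15}$ and $n^{-8/15}$, and we make no claim for $r=1$.

## A Proofs

The auxiliary Lemmas 4–6 are in Section A.6.

### A.1 Proof of Lemma 1

The projection inequality gives $\|e(t)\|^2\le\epsilon(t)^\top e(t)$, so $\|e(t)\|^2\le2Z$.

Define the seminorm $|x|_*=\sup\{x^\top\theta:\theta\in K-K,\ \|\theta\|\le\eta\}$. By convexity, $x^\top\theta\le|x|_*(1+\|\theta\|/\eta)$ for $\theta\in K-K$. Hence $Z\le Y+Y^2/(2\eta^2)$, where $Y=\sup_t|\epsilon(t)|_*$.

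Let $\xi$ be a vector of independent signs. Given $y$, the vectors $\sum_i\xi_iw_i(t)\mathbf 1_i$ are partial sums of independent symmetric vectors. Symmetrization, Lévy's inequality, Jensen's inequality and the Gaussian Poincaré inequality give, in turn,
$$\mathbb EY^2\le4\,\mathbb E\sup_t\Big|\sum_i\xi_iw_i(t)\mathbf 1_i\Big|_*^2\le8\,\mathbb E|\xi|_*^2\le4\pi\,\mathbb E|g|_*^2\le4\pi(\eta^4+\eta^2).$$
Thus $\mathbb EZ\le C\eta^2$. ∎

### A.2 Proof of Theorem 1

**The constraint.** Let $b=\lceil A\sqrt n/\eta^3\rceil$ for a large constant $A\ge100$. Put $\beta=1/b$ and $N=\lfloor n/(2b)\rfloor$. Then $\beta\le1/100$, $\beta\ge\eta^3/(2A\sqrt n)$, and $N\ge cn\beta\ge c\sqrt n$.

Let $P$ consist of the first $\lfloor n/2\rfloor$ indices and $Q$ of the rest. Let $P_1,\dots,P_N$ and $Q_1,\dots,Q_N$ be the first $N$ consecutive blocks of length $b$ in $P$ and in $Q$. Set $K=K_0+S$, where
$$K_0=\{\theta:\|D^{(1)}\theta_P\|_1\le\beta,\ \|D^{(1)}\theta_Q\|_1\le\beta\},$$
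$$S=\operatorname{conv}\big(\{0\}\cup\{\mathbf 1_i-\mathbf 1_j:\ i\in P_l,\ j\in Q_l,\ l\le N\}\big).$$

Elements of $S-S$ have $\ell_1$ norm at most $4$. So an element of $K-K$ of norm at most $\eta$ is the sum of such a vector and an element of $K_0-K_0$ of norm at most $2\eta$. By Lemma 4 with $r=1$, applied on $P$ and on $Q$, the left side of (1) is at most
$$C\big(\eta\beta\sqrt n\big)^{1/2}+C\eta\sqrt{\log n}\le C\big(A^{-1/2}+C_0^{-1}\big)\eta^2 .$$
Thus (1) holds when $A$ and $C_0$ are large.

**The distributions.** Let $f^{(k)}$ equal $\beta$ on $P_1\cup\dots\cup P_k$ and $0$ on the rest of $P$. Let it equal $1$ on $Q_1\cup\dots\cup Q_{k-1}$ and $1-\beta$ on the rest of $Q$. These vectors lie in $K_0$ and increase with $k$. Let $F^*$ interpolate linearly between
$$0,\ f^{(1)},\ f^{(1)},\ f^{(2)},\ f^{(2)},\ \dots,\ f^{(N)},\ f^{(N)},\ \mathbf 1$$
at the points $j/(2N+1)$, $0\le j\le 2N+1$. *Stage $k$* is the interval on which $F^*=f^{(k)}$. Almost surely $w$ is constant on each stage. Put $t_0=2N/(2N+1)$.

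Let $\Omega$ be the event that, at every stage, $w$ has at most $2\beta|P|$ ones in $P$ and at most $2\beta|Q|$ zeros in $Q$. It suffices to check the last stage for $P$ and the first for $Q$. Chernoff's bound therefore gives $\mathbb P(\Omega^c)\le2\exp(-cn\beta)$.

Let $E_k$ be the event that, at stage $k$, $w$ has exactly one $1$ in $P_k$ and at least one $0$ in $Q_k$. These events are independent, and
$$\mathbb P(E_k)=(1-\beta)^{b-1}\big(1-(1-\beta)^b\big)>0.23 .$$
So with probability at least $1-\exp(-c\sqrt n)$, both $\Omega$ and at least $N/5$ of the $E_k$ occur.

**The fit at stage $k$.** Suppose that $\Omega\cap E_k$ occurs, with $w_{i_k}=1$ for $i_k\in P_k$ and $w_{j_k}=0$ for $j_k\in Q_k$. Write $\widehat F=\theta+s$, where $\theta\in K_0$ and $s$ is a convex combination of the vertices of $S$. Let $\rho=w-\widehat F$.

The set $K$ is invariant under constant shifts on $P$ and on $Q$, so $\rho$ sums to zero on each. It follows that $|\theta_i|\le3\beta$ on $P$ and $|\theta_j-1|\le3\beta$ on $Q$. Also, every vertex with positive weight in $s$ maximizes $x\mapsto\rho^\top x$ over $S$.

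We claim that $\alpha=s_{i_k}$ is at least $1/2-6\beta$. We may assume $\alpha<1$.

Suppose first that some $\mathbf 1_i-\mathbf 1_{j_k}$ with $i\ne i_k$ has positive weight. Then $1-3\beta-\alpha\le\rho_{i_k}\le\rho_i\le3\beta$, and the claim follows.

Otherwise $|s_{j_k}|\le\alpha$, so $\rho_{i_k}-\rho_{j_k}\ge2-6\beta-2\alpha$. Some vertex $x$ not involving $i_k$ has positive weight. Either $x=0$, or $x=\mathbf 1_i-\mathbf 1_j$ with $(i,j)\in P_l\times Q_l$. In the latter case $w_i=0$ if $l\ge k$, and $w_j=1$ if $l<k$. Since $s_i\ge0\ge s_j$, we always have $\rho^\top x\le1+6\beta$. Comparing the two bounds proves the claim.

Thus $\widehat F_{i_k}\ge1/2-9\beta\ge0.41$ throughout stage $k$, whose length is $1-t_0$. By (2), $\widetilde F_{i_k}(t_0)\ge0.41$, while $F^*_{i_k}(t_0)=\beta\le0.01$. Therefore $\|\widetilde F(t_0)-F^*(t_0)\|^2\ge0.16\,N/5\ge c\eta^3\sqrt n$. ∎

### A.3 Proof of Theorem 2

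Let $\phi(x)=\sqrt x-\sqrt{1-x}$. For an interval $J=[a,b]$ put $H_J=\|\phi(F^*(b))-\phi(F^*(a))\|$. The first inequality of the theorem follows from (3). The second follows by summing Lemma 3 over the partition in Lemma 2.

**Lemma 2.** *There is a deterministic partition of $[0,1]$ into at most $1+8\sqrt n/\eta$ intervals $J$ with $\sum_JH_J^2\le C\eta^3\sqrt n\log^2n$.*

*Proof.* Put $\Gamma=2\eta^2\log(1+n)$.

*Step 1: a determinant bound.* Let $A_1,\dots,A_N\in K-K$ have norm at most $\sqrt n$. We show that
$$\log\det\Big(I+\frac1{N\eta^2}\sum_kA_kA_k^\top\Big)\le\Gamma.\tag{5}$$
Let $x_j\le n$ be the eigenvalues of $(N\eta^2)^{-1}\sum_kA_kA_k^\top$. The symmetric convex set $K-K$ contains $\sum_ka_kA_k$ whenever $\|a\|\le N^{-1/2}$. These points form an ellipsoid with semiaxes $\eta\sqrt{x_j}$.

Shrink the semiaxes to $s_j=\eta\sqrt{x_j\wedge1}$, so that the ellipsoid lies in the ball of radius $\eta$. By (1) and Jensen's inequality,
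$$\eta^2\ge\mathbb E\Big(\sum_js_j^2g_j^2\Big)^{1/2}\ge\Big(\frac2\pi\sum_js_j^2\Big)^{1/2}.$$
Hence $\sum_j(x_j\wedge1)\le2\eta^2$. Since $\log(1+x_j)\le(x_j\wedge1)\log(1+n)$, we obtain (5).

*Step 2: one probability level.* Let $f(t)$ be either $F^*(t)$ or $\mathbf 1-F^*(1-t)$. In both cases $f$ is continuous and nondecreasing, with increments in $K-K$. Set $p_0=\eta\Gamma/\sqrt n$. For $p\ge p_0$, let
$$N=\lceil p\sqrt n/\eta\rceil\ge\Gamma,\qquad R^2=4\eta^2\Gamma .$$
We claim that $[0,1]$ splits into at most $N$ intervals over each of which the increment of $f\wedge p$ has norm at most $R$.

If not, a greedy construction gives $N$ consecutive intervals whose increments $U_1,\dots,U_N$ of $f\wedge p$ all have norm exactly $R$. Let $A_k$ be the corresponding increments of $f$, so that $A_k\ge U_k\ge0$.

If the $i$th coordinate of $U_k$ is positive, then $f_i<p$ on all earlier intervals. Consequently $U_k^\top A_l=U_k^\top U_l\in[0,R^2]$ for $l<k$, and
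$$\sum_{l<k}(U_k^\top A_l)^2\le R^2\sum_{l<k}U_k^\top U_l\le R^2p\|U_k\|_1 .$$
Let $S_k=N\eta^2I+\sum_{l<k}A_lA_l^\top$. By Cauchy–Schwarz,
$$R^4\le(U_k^\top A_k)^2\le(U_k^\top S_kU_k)(A_k^\top S_k^{-1}A_k)\le R^2\big(N\eta^2+p\|U_k\|_1\big)A_k^\top S_k^{-1}A_k .$$
The average of $p\|U_k\|_1$ over $k$ is at most $np^2/N\le N\eta^2$. Also, $\det S_{k+1}=(1+A_k^\top S_k^{-1}A_k)\det S_k$, and $x\mapsto\log(1+R^2/x)$ is convex and decreasing. So (5) yields
$$\Gamma\ge\sum_k\log(1+A_k^\top S_k^{-1}A_k)\ge N\log\Big(1+\frac{2\Gamma}N\Big)\ge\Gamma\log3,$$
where the last step uses $\Gamma\le N$. This contradiction proves the claim.

*Step 3: all levels.* Take the common refinement of these partitions over $p\in\{1,\frac12,\frac14,\dots\}$ with $p\ge p_0$ and over both choices of $f$, reflecting time for the second choice. It has at most $1+8\sqrt n/\eta$ intervals.

Refinement cannot increase a sum of squared nonnegative increments. So for each $p$, the squared norms of the increments of $f\wedge p$ sum to at most $NR^2\le8p\sqrt n\,\eta\Gamma$.

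Let $0\le x\le x'\le1$. If $x'<p_0$, then $(\sqrt{x'}-\sqrt x)^2\le x'-x$. Otherwise one of our levels satisfies $x'\le p<2x'$, and
$$(\sqrt{x'}-\sqrt x)^2\le\frac2p\,(x'\wedge p-x\wedge p)^2 .$$
There are $O(\log n)$ levels. The squared norms of the increments of $\sqrt f$ therefore sum to at most $np_0+C\sqrt n\,\eta\Gamma\log n$. Combining the two choices of $f$ proves the lemma. ∎

**Lemma 3.** *For every $J=[a,b]\subset[0,1]$,*
$$\mathbb E\sum_i\sup_{t\in J}e_i(t)^2\le C\big(\eta^2+H_J^2\log^4n\big).$$

*Proof.* Let $q=\lceil4\log_2n\rceil$. Choose $a=t_0\le\dots\le t_{2^q}=b$ with $\|F^*(t_k)-F^*(t_{k-1})\|_1\le n^{-3}$. Put
$$M_i^2=\mathbb E\max_ke_i(t_k)^2,\qquad X=\sum_iM_i^2 .$$
With probability at least $1-n^{-2}$, no grid cell contains two observations. On that event, each $\widehat F(t)$ equals the fit at an endpoint of its cell. Since always $\|e(t)\|\le\|\epsilon(t)\|\le\sqrt n$, the quantity to be bounded is at most $2X+3$.

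Fix grid points $s<t$, and let $\Delta$ denote the increment from $s$ to $t$. Projection onto a convex set is firmly nonexpansive, so
$$\|\Delta\widehat F\|^2\le(\Delta w)^\top\Delta\widehat F=(\Delta w)^\top\big(\Delta F^*+e(t)-e(s)\big).$$
Consider $i$ with $\Delta F_i^*>0$; the other terms vanish almost surely. Given $w_i(t)=1$, the event $\{y_i>s\}$ is independent of the vector $w(t)$, and hence of $e(t)$. Therefore
$$\mathbb E[\Delta w_i\,e_i(t)]=\frac{\Delta F_i^*}{F_i^*(t)}\,\mathbb E[w_i(t)e_i(t)]\le\frac{M_i\,\Delta F_i^*}{\sqrt{F_i^*(t)}}\le2M_i\,\Delta\sqrt{F_i^*}.$$
Conditioning on $w_i(s)=0$ gives in the same way $-\mathbb E[\Delta w_i\,e_i(s)]\le-2M_i\,\Delta\sqrt{1-F_i^*}$. Thus
$$\mathbb E\|\Delta e\|^2\le2\,\mathbb E\|\Delta\widehat F\|^2+2\|\Delta F^*\|^2\le4\|\Delta F^*\|^2+4\sum_iM_i\,\Delta\phi(F_i^*).$$

Sum this over any partition of $J$ by grid points. Since $F^*$ is monotone and $\phi'\ge1$, the total is at most $4H_J^2+4H_J\sqrt X$.

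Each difference $e_i(t_k)-e_i(t_0)$ is a sum of at most one increment from each of the $q+1$ dyadic partitions of the grid. By Cauchy–Schwarz,
$$X\le2\,\mathbb E\|e(a)\|^2+8(q+1)^2\big(H_J^2+H_J\sqrt X\big).$$
Solving for $X$ and applying Lemma 1 completes the proof. ∎

### A.4 Proof of Theorem 3

Write $D=D^{(r)}$ and $v=Vn^{1-r}$, so that $K=\{\theta:\|D\theta\|_1\le v\}$. Put
$$m=n^{1/(2r+1)},\qquad h_*=n^{1-2r/(4r^2-1)},\qquad\delta_*=(h_*/n)^{r-1}.$$
Then $\delta_*^2=n^{-\gamma_r}$, $\delta_*^2h_*=m$ and $vh_*^{r-1}=V\delta_*$.

#### The upper bound

Lemmas 4 and 1 give $\mathbb EZ\le Cm$. Since $\|De(t)\|_1\le2v$, Lemma 5 with $h=\lceil h_*\rceil$ gives
$$\sup_t\|e(t)\|_\infty\le C\delta_*\big(1+\sqrt{Z/m}\big).\tag{6}$$
Together with (3), this proves (i).

#### Preliminaries for the lower bounds

Fix $t$ and let $\rho=w-\widehat F=\epsilon-e$. The set $K$ is invariant under adding elements of $\ker D$, so $\rho=D^\top u$ for some $u$. Let $\lambda=\|u\|_\infty$. The fit maximizes $\rho^\top\theta=u^\top D\theta$ over $K$, and $D$ is onto. Hence
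$$\rho^\top\widehat F=\lambda v,\qquad u_j=\lambda\operatorname{sign}(D\widehat F)_j\ \text{ whenever }(D\widehat F)_j\ne0,\qquad\rho^\top\psi\le\lambda\|D\psi\|_1\ \text{ for all }\psi.\tag{7}$$

We also use a standard fact about differences. If $\theta_i=\zeta((i-x)/\ell)$ with $\zeta$ smooth, then $\ell^r(D\theta)_j$ is an average of $\zeta^{(r)}$ over $[(j-x)/\ell,(j+r-x)/\ell]$, and $\|D\theta\|_1\le\ell^{1-r}\int|\zeta^{(r)}|$.

#### The lower bound for $r\ge3$

*Step 1: the distributions.* Fix a smooth, odd, nondecreasing function $\Phi$ equal to $1$ on $[1,\infty)$. For a small constant $\kappa$ to be chosen, set
$$h=\lceil\kappa h_*\rceil,\qquad\delta=\frac{vh^{r-1}}{2\int|\Phi^{(r)}|}.$$
On $[1/3,2/3]$, let $x(t)$ decrease linearly from $n+h$ to $1-h$, and define
$$F_i^*(t)=\tfrac12+\delta\,\Phi\big((i-x(t))/h\big).$$
Extend linearly to $F^*(0)=0$ and $F^*(1)=\mathbf 1$. Then $\|DF^*(t)\|_1\le v/2$ for all $t$. Since $r\ge3$, we have $\delta=o(h/n)$, so all densities are at most $3/2$ for large $n$.

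*Step 2: the size of $\lambda$.* Choose $C_1$ so that $\Omega=\{Z\le C_1m\}$ has probability at least $3/4$. By (7), $\lambda v/2\le\rho^\top e\le Z$. So on $\Omega$ we have $\lambda v\le2C_1m$ for every $t$.

For the reverse bound, fix $t\in[1/3,2/3]$. Let $\ell=\lceil\gamma n/m\rceil$ for a small constant $\gamma$, and let $B=\lfloor n/\ell\rfloor$. Take a smooth nonzero $\zeta$ supported in $[1/4,3/4]$. For $0\le k<B$, put
$$\varphi^{(k)}_j=\ell^r\zeta(j/\ell-k),\qquad\psi^{(k)}=D^\top\varphi^{(k)}.$$
The $\psi^{(k)}$ have disjoint supports, bounded entries and squared norms of order $\ell$. They satisfy $\|D\psi^{(k)}\|_1\le C\ell^{1-r}$.

The variables $|\epsilon^\top\psi^{(k)}|$ are independent, with second moments of order $\ell$ and fourth moments $O(\ell^2)$. By Hölder's inequality their means are at least $c\sqrt\ell$. By Chebyshev's inequality their sum is at least $cB\sqrt\ell$ with probability $1-o(1)$. On that event, choosing the signs in $\psi=\sum_k\pm\psi^{(k)}$ suitably gives
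$$cB\sqrt\ell\le\epsilon^\top\psi=\rho^\top\psi+e^\top\psi\le C\lambda B\ell^{1-r}+Cv\ell^r .$$
The ratio $v\ell^r/(B\sqrt\ell)$ tends to $V\gamma^{r+1/2}$. For small $\gamma$ we conclude that $\lambda\ge c\ell^{r-1/2}$, that is, $\lambda v\ge c_1m$. Neither $c_1$ nor $C_1$ depends on $\kappa$.

Call $t$ *good* if $x(t)\in[n/4,3n/4]$, $\lambda v\ge c_1m$, and
$$\Big|\sum_{i\in I}\epsilon_i(t)\Big|\le2\sqrt{|I|\log n}\quad\text{for every interval of indices }I.\tag{8}$$
For each $t$, (8) fails with probability $o(1)$ by Hoeffding's inequality. All the $o(1)$ terms are uniform in $t$. By Fubini's theorem, with probability at least $1/2$, $\Omega$ occurs and the good thresholds have measure at least $1/8$.

In Steps 3 and 4 we work on $\Omega$ at a good $t$. There
$$c\kappa^{1-2r}\le\Lambda:=\frac{\lambda}{\delta h^r}\le C\kappa^{1-2r},\tag{9}$$
with $c,C$ independent of $\kappa$. Moreover, $\delta^2h$ is of order $m$, so by (8) the noise sums over intervals of length $O(h)$ are $o(\delta h)$. Write $x=x(t)$ and
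$$z_i=(\widehat F_i-\tfrac12)/\delta,\qquad E_i=e_i/\delta,\qquad W_a=\{i:|i-x|\le ah\}.$$

*Step 3: the fit cannot follow the step.* We show that, for suitable constants $L$ and $\kappa$,
$$\sum_{i\in W_L}|E_i|\ge11h.\tag{10}$$
Let $p_r,\varepsilon_r$ be as in Lemma 6, and put $L=(2p_r+3)a$, with $a\ge1$ chosen below. Suppose that (10) fails. Then $\sum_{W_L}|z_i-\operatorname{sign}(i-x)|\le13h$.

For a smooth $\zeta\ge0$ supported in $[-1,1]$, summation by parts gives
$$(ah)^{r-1}\sum_j\zeta\Big(\frac{j-x}{ah}\Big)(Dz)_j=2(-1)^{r+1}\zeta^{(r-1)}(0)+O(1/a)+o(1),$$
where the $O(1/a)$ constant depends only on $\zeta$. Fix two such functions for which $\zeta^{(r-1)}(0)$ has opposite signs, and take $a$ large, depending only on $r$. Then $D\widehat F$ takes both signs on $W_a$. By (7), there are $j_\pm\in W_a$ with $u_{j_\pm}=\pm\lambda$.

Let $k=|j_+-j_-|\le2ah$, and define $b_l=u_{j_-+l(j_+-j_-)}/\lambda$ for $0\le l\le p_r$. The $r$th differences of $u$ are, up to sign, the entries of $\rho$. So an $r$th difference of $u$ with step $k$ is, up to sign, a sum of $k^{r-1}$ sums of $\rho$ over intervals of length $k$.

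For the differences of $(b_l)$, these intervals lie in $W_L$. Since $\rho=\epsilon-e$, each interval sum is at most $12\delta h$ in absolute value. The $r$th differences of $(b_l)$ are therefore bounded by $12(2a)^{r-1}/\Lambda$.

By (9), we can fix $\kappa$ so small that this is below $\varepsilon_r$. As $b_0=-1$, $b_1=1$ and $|b_l|\le1$, this contradicts Lemma 6. Hence (10) holds.

*Step 4: the fit overshoots.* Let $d_i=(|z_i|-1)_+$. Fix a smooth $\chi$ with $1_{[-1,1]}\le\chi\le1_{[-2,2]}$. For a constant $M\ge L$, put
$$\psi_i=\frac{i-x}{h}\,\chi\Big(\frac{i-x}{Mh}\Big).$$
If $|i-x|\ge h$, then $-\operatorname{sign}(i-x)E_i\ge|E_i|-2d_i$. If $|i-x|<h$, then $|E_i|\le2+d_i$, so $-\psi_iE_i\ge|E_i|-4-2d_i$. Summing and using (10),
$$-\psi^\top E\ge11h-8h-4M\sum_{W_{2M}}d_i .$$

On the other hand, $\|D\psi\|_1\le CM(Mh)^{1-r}$. By (7), (8) and summation by parts,
$$-\psi^\top E=\frac{\psi^\top\rho-\psi^\top\epsilon}{\delta}\le C\Lambda M^{2-r}h+o(h).$$
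Because $r\ge3$, we can fix $M$ so that the right side is at most $2h$. Then $\sum_{W_{2M}}d_i\ge h/(4M)$.

By (6), on $\Omega$ we have $\sup_t\|e(t)\|_\infty\le C_2\delta$, and in particular $d_i\le C_2$. Hence, for a constant $c_2>0$, at least $c_2h$ indices in $W_{2M}$ satisfy $|z_i|\ge1+c_2$.

*Step 5: sorting.* Define
$$\tau_i^\pm=\big|\{t\in[1/3,2/3]:\ |i-x(t)|\le2Mh,\ \pm z_i(t)\ge1+c_2\}\big|\le2Mh/n .$$
By Steps 2–4, with probability at least $1/2$, $\Omega$ occurs and $\sum_i(\tau_i^++\tau_i^-)\ge c_2h/8$.

The map $(y_i)\mapsto(1-y_{n+1-i})$ preserves the law of the data and the value of $Z$. It exchanges $\sum_i\tau_i^+$ and $\sum_i\tau_i^-$. So with probability at least $1/4$, $\Omega$ occurs and $\sum_i\tau_i^+\ge c_2h/16$. In that case at least $cn$ indices have $\tau_i^+\ge ch/n$.

Fix such an index $i$. On $[2/3,1]$ the slope of $F_i^*$ is at least $1$. Hence $\widehat F_i(t)\ge\frac12+(1+c_2)\delta$ for all $t\ge2/3+(C_2+c_2)\delta$. The set on which this inequality holds has measure at least
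$$\tfrac13-(C_2+c_2)\delta+ch/n\ge\tfrac13,$$
because $\delta=o(h/n)$. By (2), $\widetilde F_i(2/3)\ge F_i^*(2/3)+c_2\delta$. Since $\delta\ge c\delta_*$, this proves (ii) for $r\ge3$.

#### The lower bound for $r=2$

Here $h_*=n^{11/15}$ and $\delta_*=h_*/n$. For a large constant $L$, let $h=3\lceil Lh_*\rceil$, $\delta=vh/6$ and $N=\lfloor n/(5h)\rfloor-1$.

For $1\le k\le N$, define $f^{(k)}$ as a function of $i-5kh$. It equals $\frac12+\delta$ on $(-\infty,-3h]\cup[0,h]$, equals $\frac12$ on $[-2h,-h]\cup[2h,\infty)$, and is linear in between. These vectors lie in $K$ and increase with $k$. On $[1/3,2/3]$, let $F^*$ interpolate linearly between
$$\tfrac12\mathbf 1,\ f^{(1)},\ f^{(1)},\ \dots,\ f^{(N)},\ f^{(N)},\ (\tfrac12+\delta)\mathbf 1$$
at equally spaced points, and extend linearly as before. The densities are bounded, and each stage $\{t:F^*(t)=f^{(k)}\}$ has length at least $h/(2n)$.

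Let $\pi_0>0$ be the universal constant found below. By (6), there is $C_3$, independent of $L$, such that $\Omega=\{\sup_t\|e(t)\|_\infty\le C_3\delta_*\}$ has probability at least $1-\pi_0/2$. Choose $L$ so that $C_3\delta_*\le\min\{\delta/20,\,h/(4n)\}$.

Work on $\Omega$ at stage $k$, and move the origin to $5kh$. Index second differences by their middle point, so that $\rho_i=u_{i-1}-2u_i+u_{i+1}$. Since
$$\widehat F_{-h/3}-2\widehat F_0+\widehat F_{h/3}\le-\delta/3+\delta/5<0,$$
there is a largest $a\in(-h/3,h/3)$ with $(D\widehat F)_a<0$. Similarly, there is a smallest $b\in(2h/3,4h/3)$ with $(D\widehat F)_b<0$. By (7), $u$ is minimal at $a$ and at $b$. Hence
$$\sum_{a<i<b}\rho_i=(u_b-u_{b-1})-(u_{a+1}-u_a)\le0.\tag{11}$$

Let $Y$ be the largest absolute sum of $\epsilon$ over a subinterval of $(-h/3,h/3)$ or of $(2h/3,4h/3)$. Suppose that $a<0$. The fit is convex on $[a,h/3]$, so its slope on $[a,0]$ is at most $3(\widehat F_{h/3}-\widehat F_0)/h<\delta/h$. Thus $e$ decreases on $[a,0]$. Also,
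$$\sum_{a\le i<0}|i|\rho_i=u_0-u_a+|a|(u_{a-1}-u_a)\ge0 .$$
By Chebyshev's sum inequality,
$$\frac{|a|+1}2\sum_{a\le i<0}e_i\le\sum_{a\le i<0}|i|e_i\le\sum_{a\le i<0}|i|\epsilon_i\le|a|Y .$$
So $\sum_{a<i<0}e_i\le2Y+1$, and symmetrically $\sum_{h<i<b}e_i\le2Y+1$. Both bounds hold trivially when the sums are empty. With (11), they give
$$\sum_{i=0}^h(e_i)_+\ge\sum_{i=h/3}^{2h/3}\epsilon_i-6Y-2 .$$

The sum on the right is independent of $Y$. By the central limit theorem and Kolmogorov's maximal inequality, the right side exceeds $\sqrt{h+1}$ with probability at least a universal $\pi_0>0$. Hence, with probability at least $\pi_0/2$, $\Omega$ occurs and $\sum_{i=0}^h(e_i)_+^2\ge1$. It follows that, with probability at least $\pi_0/4$, this happens for at least $\pi_0N/4$ stages.

On $\Omega$, suppose that $0\le i\le h$ has error $e_i>0$ at stage $k$. Then $\widehat F_i(t)\ge\frac12+\delta+e_i$ throughout that stage and for all $t\ge2/3+2C_3\delta_*$. By (2), $\widetilde F_i(2/3)-F_i^*(2/3)\ge e_i$. Different stages use disjoint sets of indices, so the MSE at $2/3$ is at least $\pi_0N/(4n)\ge cn^{-11/15}$. ∎

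### A.5 Proofs of Theorem 4 and Corollary 1

**Sorting.** Sorting does not increase the largest error in a row, so its inflation factor is at most $N$. Equality is attained when $G$ is the identity matrix and $F=0$.

**Isotonic projection.** Let $f$ be nondecreasing and let $x=f+d$. The max–min formula (Robertson et al., 1988) states that $\mathrm{Iso}_k(x)=\max_{a\le k}\min_{b\ge k}\bar x_{[a,b]}$, where the bar denotes an average. Hence
$$\min_{b\ge k}\bar d_{[k,b]}\le\mathrm{Iso}_k(x)-f_k\le\max_{a\le k}\bar d_{[a,k]} .$$
The first $l$ odd numbers sum to $l^2$, so Cauchy–Schwarz gives
$$\big(\mathrm{Iso}_k(x)-f_k\big)^2\le\sum_{j=1}^N\frac{d_j^2}{2|j-k|+1}.$$
The coefficients sum to at most $1+\frac12\log\{(2k-1)(2N-2k+1)\}\le1+\log N$. Summing over rows proves the upper bound.

**Arbitrary corrections.** For $s<t$ and $l=t-s+1$, define
$$x^{st}_j=\begin{cases}0,&j<s,\\ \dfrac{2(t-j)+1}{2l},&s\le j\le t,\\ 1,&j>t.\end{cases}$$
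For each $k$, build a pair $(G,F)$ from the following rows:

- for each $t>k$, the row $x^{kt}$ with truth $1_{\{j\ge k\}}$;
- for each $s<k$, the row $x^{sk}$ with truth $1_{\{j>k\}}$.

Give each row the weight $2/l$. Up to a common factor, these rational weights are realized by repeating rows.

A column at distance $d\ge1$ from $k$ has weighted squared input error at most
$$\sum_{l\ge d+1}\frac2l\cdot\frac{(2d+1)^2}{4l^2}\le\frac{(2d+1)^2}2\int_{d+1/2}^\infty x^{-3}\,dx=1 .$$
Column $k$ has input error at most $\sum_{l\ge2}l^{-3}<1$. Thus the weighted output error $O_k$ in column $k$ is at most $\mathcal I(T)$.

Since $T_s\le T_t$, we have $(1-T_s(x^{st}))^2+T_t(x^{st})^2\ge1/2$. Therefore
$$N\,\mathcal I(T)\ge\sum_kO_k=\sum_{s<t}\frac2l\Big\{(1-T_s(x^{st}))^2+T_t(x^{st})^2\Big\}\ge\sum_{l=2}^N\frac{N-l+1}{l}\ge N(\log N-2).$$
This proves Theorem 4.

**Corollary 1.** Isotonic projection preserves the range $[0,1]$, so each $\check F_i$ is a distribution function. Outside $[y_{(1)},y_{(n)})$ we have $\check F=\widehat F$.

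For $t\in[y_{(k)},y_{(k+1)})$, put $t_k=t$ and $t_j=y_{(j)}$ for $j\ne k$. The fit is constant between consecutive order statistics, so $G_{ij}=\overline F_i(t_j)$ is the array used to define $\check F$. Apply Theorem 4 with $F_{ij}=F_i^*(t_j)$, and then Lemma 1. ∎

### A.6 Auxiliary Lemmas

**Lemma 4** (Guntuboyina et al., 2020, Lemma B.1). *For $n\ge r\ge1$ and $V,\eta>0$,*
$$\mathbb E\sup\big\{g^\top\theta:\ \|\theta\|\le\eta,\ \mathrm{TV}^{(r)}(\theta)\le V\big\}\le C_r\,\eta\Big\{\big(\sqrt n\,V/\eta\big)^{1/(2r)}+\sqrt{1+\log n}\Big\}.$$

**Lemma 5.** *For $\theta\in\mathbb R^n$ and any integer $1\le h\le n/(2r+1)$,*
$$\|\theta\|_\infty\le2^rh^{-1/2}\|\theta\|+h^{r-1}\|D^{(r)}\theta\|_1 .$$

*Proof.* Fix $i$. Reversing the indices if necessary, assume $i+rh\le n$. An $r$th difference with step $k$ is a combination of entries of $D^{(r)}\theta$ with coefficients in $[0,k^{r-1}]$. Hence
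$$|\theta_i|\le\sum_{l=1}^r\binom rl|\theta_{i+lk}|+k^{r-1}\|D^{(r)}\theta\|_1 .$$
Average over $1\le k\le h$ and apply Cauchy–Schwarz. ∎

**Lemma 6.** *For each $r$ there are an integer $p_r\ge r$ and $\varepsilon_r>0$ with the following property. Every sequence $b_0,\dots,b_{p_r}\in[-1,1]$ with $b_0=-1$ and $b_1=1$ has an $r$th difference of absolute value at least $\varepsilon_r$.*

*Proof.* Otherwise a diagonal argument gives a bounded infinite sequence with $b_0\ne b_1$ whose $r$th differences all vanish. Such a sequence is a bounded polynomial in the index, hence constant, which is a contradiction. ∎
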